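# Deviation inequalities for bifurcating Markov chains given the Galton–Watson tree: a sharp threshold and the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spatially homogeneous bifurcating Markov chains on a binary Galton–Watson tree of mean $m\in(1,2)$, whose mean transition is uniformly geometrically ergodic at rate $\alpha$. The known deviation inequalities for bounded functions average over the tree and are uniform over all chains with given ergodicity constants. We show that uniform inequalities hold conditionally on almost every infinite tree if and only if $m\alpha<\max(2p_{1,0},p_0,p_1)$, where $p_{1,0},p_0,p_1$ are the reproduction probabilities. From this threshold on, no estimator of the stationary mean is uniformly consistent given the tree. We also compute the supremum of the convergence exponents of the empirical mean that are valid for every value of the multiplicative ergodicity constant.

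*Key words: bifurcating Markov chains, Galton–Watson processes, quenched deviation inequalities, lower bounds, conditional inference.*

## 1. Introduction

Bifurcating Markov chains (BMC) were proposed by Guyon [12] to test for aging in lineages of *E. coli*. Delmas and Marsalle [10] allowed cells to die, so that the living cells form a Galton–Watson (GW) tree. In their model the trait of a daughter may depend on her pole and on whether her sister survives.

Bitseki Penda [4] proved deviation inequalities for these chains when $m>\sqrt2$. His one ergodicity assumption concerns the mean transition $Q$. The bounds depend on the transition of the traits only through its ergodicity constants, which makes them usable for confidence intervals. For the empirical mean, [4, Theorem 2.5] conditions on the event $\{W\ge a\}$, where $W$ is the limit of the normalized population size.

The variable $W$ is never observed. The genealogy is observed, and its law does not involve the transition of the traits. The conditionality principle [9] therefore suggests improving [4] by conditioning on the whole tree, while keeping the uniformity in the unknown chain. We determine when this is possible and at what rate.

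### 1.1. The model

Cell $i\ge1$ has daughters $2i$ and $2i+1$. A living cell has a trait $X_i$ in a separable metric space $S$, and $X_1$ has law $\nu$. Given the past, the cells of a generation reproduce independently according to a transition $P^*(X_i,\cdot)$. Whatever the trait of the mother:

- both daughters live with probability $p_{1,0}$;
- only $2i$ lives with probability $p_0$;
- only $2i+1$ lives with probability $p_1$;
- otherwise neither lives.

We call this outcome the *pattern* of $i$. The three probabilities are fixed, and $m=2p_{1,0}+p_0+p_1$.

Let $\mathbb T^*$ be the tree of living cells, $\mathbb G_r^*$ its generation $r$, and $\mathbb T_r^*=\bigcup_{n\le r}\mathbb G_n^*$. Put $Z_r=|\mathbb G_r^*|$ and $\mathcal G_r=\sigma(\mathbb T_r^*)$. The symbol $\mathbb H_r^*$ stands for either $\mathbb G_r^*$ or $\mathbb T_r^*$, and all results hold for both choices. We study
$$\overline M_{\mathbb H_r^*}(f)=\frac1{|\mathbb H_r^*|}\sum_{i\in\mathbb H_r^*}f(X_i).$$

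### 1.2. Definitions

Give a living daughter $2i$ (resp. $2i+1$) the *letter* $0$ (resp. $1$) if her sister lives, and $0'$ (resp. $1'$) otherwise. Set
$$q_0=q_1=p_{1,0}/m,\qquad q_{0'}=p_0/m,\qquad q_{1'}=p_1/m,$$
and let $\mathcal A$ be the set of letters with $q_a>0$. Let $P_a(x,\cdot)$ be the law of the trait of a daughter with letter $a$ whose mother has trait $x$. The mean transition of [4, 10] is $Q=\sum_aq_aP_a$.

For a word $v=a_1\cdots a_\ell$, write $|v|=\ell$, $q(v)=\prod_jq_{a_j}$ and $P_v=P_{a_1}\cdots P_{a_\ell}$. A living cell $i$ is determined by the word $w(i)$ read along its ancestral line. A given word $v$ occurs in the tree with probability $m^{|v|}q(v)\le1$.

The chain can be built by drawing all the patterns first and the traits afterwards. This defines the conditional law $\mathbb P^t$ given $\mathbb T^*=t$ for every *admissible* tree, meaning one whose patterns have positive probability. On generations $0,\dots,r$ it is the elementary conditional law given $\mathbb T_r^*$. Under $\mathbb P^t$, the trait $X_i$ has law $\nu P_{w(i)}$. "Almost every tree" refers to the GW law conditioned on survival.

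For the complete binary tree, deviation inequalities are proved in [5, 6, 7]. On a given irregular tree, Rohe [13] finds a variance threshold at $m\alpha^2=1$ for reversible chains, and Weibel [16] proves ergodic theorems. Both put the same ergodic kernel on every edge. Shriver [14] obtains concentration from a contraction bound on each edge. Bansaye and Huang [2] prove quenched laws of large numbers for a fixed chain, using the ergodicity of an auxiliary process.

Here only the average $Q$ is assumed ergodic, and one tree must serve all chains at once. The question is thus of Wiener–Wintner type [17]. To our knowledge it has not been studied for BMC.

Section 2 states the results, Section 3 applies them to confidence intervals and rare deaths, and Section 4 contains the proofs.

## 2. Main results

Fix $\alpha\in(0,1)$ and $c\ge2$. We use two hypotheses.

**(H0)** $1<m<2$.

**(H1)** There is a probability $\mu$ on $S$ such that $\|Q^kf-\langle\mu,f\rangle\|_\infty\le c\alpha^k\|f\|_\infty$ for all $k\ge0$ and all bounded measurable $f$.

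We assume (H0) throughout. Let $\mathcal K(c,\alpha)$ be the class of all chains $(S,P^*,\nu)$ with the given reproduction probabilities that satisfy (H1). By the uniform boundedness principle, the ergodicity hypothesis of [4] means exactly that the chain lies in $\mathcal K(c,\alpha)$ for some $c$.

**Definition 2.1.** Let $\beta>0$. An infinite tree $t$ satisfies $(\mathrm D_\beta)$ for $\mathcal K(c,\alpha)$ if there is $K>0$ such that
$$\mathbb P^t\Big(\big|\overline M_{\mathbb H_r^*}(f)-\langle\mu,f\rangle\big|>\delta\Big)\le2\exp\big(-K\delta^{1/\beta}|\mathbb H_r^*|\big)$$
for every chain in the class, every $f$ with $\|f\|_\infty\le1$, every $r\ge0$ and every $\delta>0$.

The constant $K$ may depend on the tree. Integrating in $\delta$ shows that $(\mathrm D_\beta)$ implies
$$\sup_{\mathcal K(c,\alpha)}\ \sup_{\|f\|_\infty\le1}\mathbb E^t\big|\overline M_{\mathbb H_r^*}(f)-\langle\mu,f\rangle\big|=O\big(|\mathbb H_r^*|^{-\beta}\big).\tag{2.1}$$

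**Theorem 2.2.** Assume (H0), and let $\alpha^*=\max(2p_{1,0},p_0,p_1)/m$.

1. If $\alpha<\alpha^*$, then for every $c\ge2$ there is $\beta>0$ such that almost every tree satisfies $(\mathrm D_\beta)$ for $\mathcal K(c,\alpha)$.
2. If $\alpha\ge\alpha^*$, there are two transitions $P^*_\pm$ on one compact space, satisfying (H1) with $c=2$, and a function $f$ with $\|f\|_\infty=1$ and $\langle\mu_\pm,f\rangle=\pm1$, with the following property. For every admissible tree $t$ there is an initial state from which the two chains have the same law given $t$, and $f(X_i)=0$ for all $i\in t$.

To describe the rate, define for a probability $\pi$ on $\mathcal A$
$$I(\pi)=\sum_a\pi_a\log\frac{\pi_a}{q_a},\qquad J(\pi)=\sum_a\pi_a\log\frac1{q_a},$$
and put
$$\kappa_1=\min_\pi\frac{\max\{I(\pi),\,\log(m/\alpha)-J(\pi)\}}{\log m},\qquad\kappa_2=\min_\pi\frac{\max\{I(\pi),\,\log(1/\alpha)\}}{J(\pi)}.$$

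**Theorem 2.3.** Assume (H0), and let $\kappa=\min\{1/2,\kappa_1,\kappa_2\}$.

1. If $0<\beta<\kappa$, then for every $c\ge2$ almost every tree satisfies $(\mathrm D_\beta)$ for $\mathcal K(c,\alpha)$.
2. If $\beta>\kappa$, there is a deterministic $c_0$ such that, for $c\ge c_0$, almost every tree violates (2.1), and hence $(\mathrm D_\beta)$.

We do not decide the case $\beta=\kappa$.

**Remark 2.4 (four regimes).** The exponent $\kappa$ is continuous and nonincreasing in $\alpha$, and equals $1/2$ exactly on an interval $(0,\alpha_\circ]$. Since $I$ vanishes only at $q$, we have $\kappa=0$ if and only if
$$\alpha\ge\alpha_*:=me^{-J(q)}=\big(p_{1,0}^{2p_{1,0}}\,p_0^{p_0}\,p_1^{p_1}\big)^{1/m}.$$
A pattern with $j\ge1$ daughters has probability at most $m\alpha^*/j$. Hence
$$\log(\alpha_*/\alpha^*)\le\log m-\mathbb E[Z_1\log Z_1]/m<0$$
by Jensen's inequality. So $0<\alpha_\circ<\alpha_*<\alpha^*$, and the theorems give the following picture.

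| Ergodicity rate | Uniform behaviour given the tree |
|---|---|
| $\alpha\le\alpha_\circ$ | every exponent below $1/2$ holds |
| $\alpha_\circ<\alpha<\alpha_*$ | the critical exponent is $\kappa\in(0,1/2)$ |
| $\alpha_*\le\alpha<\alpha^*$ | each $c$ admits a positive exponent, but no exponent serves all $c$ |
| $\alpha^*\le\alpha<1$ | no uniform convergence |

The last range is nonempty exactly when $p_0+p_1>0$.

**Remark 2.5 (comparison with the averaged model).** Without conditioning, orthogonality of the martingale increments between generations gives, for $\|f\|_\infty\le1$,
$$\mathbb E\Big[\Big(\sum_{i\in\mathbb G_r^*}\big(f(X_i)-\langle\mu,f\rangle\big)\Big)^2\Big]\le C\sum_{k\le r}m^{r-k}(m\alpha)^{2k}.$$
This corresponds to the exponent $\kappa_0=\min\{1/2,\log(1/\alpha)/\log m\}$. Since $J(q)>\log m$, taking $\pi=q$ in $\kappa_2$ yields
$$\kappa<\log(1/\alpha)/\log m.\tag{2.2}$$
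Conditioning therefore has a strict cost whenever $m\alpha^2\ge1$.

The loss can be total even in the most favourable regime of [4], which is $m\alpha<1$. The values $(p_{1,0},p_0,p_1)=(0.45,0.275,0.275)$ satisfy the assumptions made there on the tree, and Theorem 2.2(2) applies as soon as $m\alpha\ge0.9$.

**Remark 2.6 (scope).** The lower bounds are statements about uniformity. For one fixed chain and one fixed $f$, a summable averaged bound passes to almost every tree by the Borel–Cantelli lemma. In our examples the transition is fixed in advance, and only the initial state or the test function depends on the tree.

## 3. Application: conditional confidence intervals and rare deaths

Let $0<\beta<\kappa$ and $\|f\|_\infty\le1$. Apply Theorem 2.3 with an exponent between $\beta$ and $\kappa$. For almost every tree, the interval
$$\overline M_{\mathbb H_r^*}(f)\pm|\mathbb H_r^*|^{-\beta}$$
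then covers $\langle\mu,f\rangle$ with conditional probability tending to one, uniformly over $\mathcal K(c,\alpha)$.

If instead $\alpha\ge\alpha^*$, consider any interval with conditional coverage at least $1-\varepsilon$ over the class. Under the chains of Theorem 2.2(2), it contains $[-1,1]$ with probability at least $1-2\varepsilon$, however many generations are observed.

The exponent is explicit when $q$ is uniform, because $J$ is then constant. For $p_{1,0}=p_0=p_1=1/3$ one finds
$$\kappa=\min\Big\{\frac12,\ \frac{\log_+(1/(3\alpha))}{\log(4/3)}\Big\},\qquad\alpha_\circ=\frac1{2\sqrt3},\qquad\alpha_*=\frac13,\qquad\alpha^*=\frac12,$$
whereas $\kappa_0=1/2$ up to $\alpha=\sqrt3/2$.

Without deaths the tree is deterministic, so conditioning changes nothing. The critical rate is then $1/\sqrt2$ (see [5]), and the exponent is $\min\{1/2,\log(1/\alpha)/\log2\}$. Rare deaths do not recover these values.

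**Proposition 3.1.** Fix $\alpha$, and let $p_{1,0}\to1$ with $p_0+p_1>0$. Then
$$\kappa\longrightarrow\min\Big\{\frac12,\ \frac{\log(1/\alpha)}{\log4}\Big\},\qquad\alpha_\circ\longrightarrow\frac12.$$

At $\alpha=1/\sqrt2$, for example, arbitrarily rare deaths of single daughters lower the exponent from $1/2$ to about $1/4$.

## 4. Proofs of the main results

Constants $C$ are deterministic and do not depend on the chain within $\mathcal K(c,\alpha)$. Besides Hoeffding's lemma and the bounded differences inequality [8], we use the following standard facts.

**(F1)** For a supercritical GW process with bounded offspring, the generation size divided by its mean is a martingale bounded in every $L^k$. Its limit is almost surely positive on survival [1]. In particular, $|\mathbb H_r^*|\asymp m^r$ for almost every tree.

**(F2)** The *type* of a word is its vector of letter frequencies. Words of length $\ell$ have at most $(\ell+1)^4$ types. A word of type $\pi$ has $q(v)=e^{-\ell J(\pi)}$. The total weight of the words of that type lies between $(\ell+1)^{-4}e^{-\ell I(\pi)}$ and $e^{-\ell I(\pi)}$ [11, §2.1].

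**(F3)** Let $\xi_i$ be independent and centered with $|\xi_i|\le1$, and let $\zeta_i$ be independent standard Gaussian variables. For bounded $F\subset\mathbb R^N$ containing $0$,
$$\mathbb E\sup_{z\in F}\Big|\sum_i\xi_iz_i\Big|\le C\,\mathbb E\sup_{z\in F}\sum_i\zeta_iz_i.$$
If centered Gaussian processes satisfy $\mathbb E(G_z-G_{z'})^2\le\mathbb E(G'_z-G'_{z'})^2$ for all $z,z'$, then $\mathbb E\sup G\le\mathbb E\sup G'$ (Sudakov–Fernique). See [15].

### 4.1. Reduction to a functional of the tree

Fix $L\ge1$. A *block* is a word of length $L$, and a *block word* is a possibly empty concatenation of blocks. A function $\psi$ from block words to $[0,1]$ is *thin* if $\psi(\emptyset)=1$ and, for all block words $v$,
$$\psi(vb)\le\psi(v)\quad(b\in\mathcal A^L),\qquad\sum_{b\in\mathcal A^L}q(b)\psi(vb)\le c\alpha^L\psi(v).\tag{4.1}$$

Let $N_{n,s}(v)$ be the number of cells of $\mathbb G_n^*$ whose letters in positions $s+1,\dots,s+|v|$ spell $v$. Define
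$$\Theta_{n,L}=\max_{\substack{s,j\ge0\\s+jL\le n}}\ \sup_{\psi\text{ thin}}\ \sum_{|v|=jL}\psi(v)\sqrt{N_{n,s}(v)}.$$
Note that $\sqrt{Z_n}\le\Theta_{n,L}\le Z_n$. This supremum, like the suprema over chains below, depends on finitely many generations of the tree and is therefore measurable.

**Proposition 4.1.** Let $\gamma_0\in[1/2,1)$ satisfy $m\alpha\le m^{\gamma_0}$. Suppose that $1\le L_n\le n^{1/3}$ for large $n$ and that $\|\Theta_{n,L_n}\|_4\le m^{\gamma_0n+o(n)}$. Then, for $0<\beta<1-\gamma_0$, almost every tree satisfies $(\mathrm D_\beta)$ for $\mathcal K(c,\alpha)$.

*Proof.* **Step 1. The conditional bias.** Set
$$D_r=\sup\Big|\sum_{i\in\mathbb G_r^*}\big(P_{w(i)}f(x)-\langle\mu,f\rangle\big)\Big|,\qquad R_n=\sum_{a\in\mathcal A}\sup\Big|\sum_{i\in\mathbb G_n^*}\xi_{i,a}P_{w(i)}g(x)\Big|,$$
where $\xi_{i,a}=\mathbf 1\{i\text{ has a daughter with letter }a\}-mq_a$. The suprema run over the class, over $x\in S$, and over $\|f\|_\infty\le1$ or $0\le g\le1$.

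Let $g_k=(mQ)^k(f-\langle\mu,f\rangle)$, so that $\|g_k\|_\infty\le c(m\alpha)^k$. Then
$$\sum_{i\in\mathbb G_{n+1}^*}P_{w(i)}g_k(x)-\sum_{i\in\mathbb G_n^*}P_{w(i)}g_{k+1}(x)=\sum_a\sum_{i\in\mathbb G_n^*}\xi_{i,a}P_{w(i)}P_ag_k(x).$$
Summing over $n<r$ with $k=r-1-n$ gives
$$D_r\le c(m\alpha)^r+2c\sum_{n<r}(m\alpha)^{r-1-n}R_n.\tag{4.2}$$
In Steps 2–4 we prove that, for $1\le L\le n^{1/3}$,
$$\|R_n\|_4\le e^{Cn^{2/3}}\|\Theta_{n,L}\|_4.\tag{4.3}$$

**Step 2. Splitting a block.** We use a decomposition of Doeblin type. Let $\Lambda=(\min_aq_a)^{-L}$. For a block $b$, put
$$B_b(x,\cdot)=\big(P_b(x,\cdot)-\Lambda\mu\big)^+,\qquad A_b=P_b-B_b.$$
Then $A_b(x,dy)=\Lambda\chi_b(x,y)\mu(dy)$ with $0\le\chi_b\le1$. The density can be chosen jointly measurable because $S$ is separable.

We have $\Lambda q(b)\ge1$, and $\sum_b(z_b-u)^+\le(\sum_bz_b-u)^+$ for nonnegative numbers. Therefore $\sum_bq(b)B_b(x,\cdot)\le(Q^L(x,\cdot)-\mu)^+$, and (H1) gives
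$$\sum_bq(b)B_b\mathbf 1\le c\alpha^L.$$
For a block word $v$, let $B_v$ be the product of the $B_b$ over its blocks. It follows that $v\mapsto P_uB_v\mathbf 1(y)$ is thin, for every word $u$ and every $y\in S$.

**Step 3. Cutting a word.** Let $n_0=\lceil n^{2/3}\rceil$. Expand $P_w$, for $|w|=n$, from left to right by the following rule.

- Leave the next $n_0$ letters unchanged, or all remaining letters if there are fewer.
- While at least $L$ letters remain, write $P_b=A_b+B_b$ for the next block. In the term with $B_b$, go on to the next block. In the term with $A_b$, place a *cut* after $b$ and restart the rule.
- Leave any final letters unchanged.

Each term is determined by its set of cuts $\Gamma$. The possible sets depend neither on $w$ nor on the chain. Each has $k=|\Gamma|\le n^{1/3}$ elements, so there are at most $(n+1)^{n^{1/3}}$ of them.

The cuts divide $w$ into pieces $w^0,\dots,w^k$. Each piece has the form $uvu'$, where $|u|\le n_0$, $v$ is a block word, $|u'|\le L$, and the lengths are fixed by $\Gamma$. With $y_0=x$, the term of $P_wg(x)$ indexed by $\Gamma$ is
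$$\Lambda^k\int\prod_{l=0}^k\phi_l(w^l)\,\mu(dy_1)\cdots\mu(dy_k),$$
where
$$\phi_l(uvu')=P_uB_v[\chi_{u'}(\cdot,y_{l+1})](y_l)\quad(l<k),\qquad\phi_k(uvu')=P_uB_vP_{u'}g(y_k).$$

Let $\Phi_l$ be the set of all functions $\phi$ of the $l$-th piece such that $0\le\phi(uvu')\le\psi_u(v)$ for some thin functions $\psi_u$. This set does not depend on the chain, and $\phi_l\in\Phi_l$ by Step 2. Hence
$$R_n\le\sum_a\sum_\Gamma\Lambda^{|\Gamma|}Y_{a,\Gamma},\qquad Y_{a,\Gamma}=\sup_{\phi\in\prod_l\Phi_l}\Big|\sum_{i\in\mathbb G_n^*}\xi_{i,a}\prod_l\phi_l(w^l(i))\Big|.\tag{4.4}$$
If $N_l(z)$ counts the cells of $\mathbb G_n^*$ with $w^l(i)=z$, summing over $u$ and $u'$ gives
$$\sum_z\phi(z)\sqrt{N_l(z)}\le4^{n_0+L}\Theta_{n,L}\qquad(\phi\in\Phi_l).\tag{4.5}$$

**Step 4. Gaussian comparison.** We compare a product with the sum of its factors, as is done for composite function classes in [3]. Condition on $\mathcal G_n$. For fixed $a$, the $\xi_{i,a}$ are then independent and centered. For numbers in $[0,1]$ we have $(\prod_l z_l-\prod_l z'_l)^2\le(k+1)\sum_l(z_l-z_l')^2$. So (F3) gives
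$$\mathbb E[Y_{a,\Gamma}\mid\mathcal G_n]\le C\sqrt{k+1}\ \mathbb E_\zeta\sup_\phi\sum_{l}\sum_{i\in\mathbb G_n^*}\zeta_{i,l}\,\phi_l(w^l(i)),$$
with independent standard Gaussian variables $\zeta_{i,l}$.

The double sum equals $\sum_{l,z}\phi_l(z)\sqrt{N_l(z)}\,\zeta'_{l,z}$, with at most $(k+1)2^n$ standard Gaussian variables $\zeta'_{l,z}$. The largest of their absolute values has mean at most $C\sqrt n$. By (4.4), (4.5) and $\Lambda^k\le e^{Cn^{2/3}}$,
$$\mathbb E[R_n\mid\mathcal G_n]\le e^{Cn^{2/3}}\Theta_{n,L}.$$

Changing the pattern of one cell of $\mathbb G_n^*$ changes $R_n$ by at most $4$. By the bounded differences inequality, the conditional fourth central moment of $R_n$ is at most $CZ_n^2\le C\Theta_{n,L}^4$. This proves (4.3).

**Step 5. Almost sure control of the subtrees.** Let $\widehat D_k=\sum_{j\le k}D_j$. By (4.2) and (4.3), $\|\widehat D_k\|_4\le m^{\gamma_0k+o(k)}$. A superscript $u$ will denote a quantity computed in the subtree rooted at $u$. Put $V_{n,k}=\sum_{u\in\mathbb G_n^*}(\widehat D_k^u)^2$. The branching property gives
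$$\big\|V_{n,k}-Z_n\mathbb E\widehat D_k^2\big\|_2\le m^{n/2}\|\widehat D_k\|_4^2.$$
Since $\sup_nZ_n/m^n$ is integrable, $\mathbb E\sup_nm^{-n}V_{n,k}\le m^{2\gamma_0k+o(k)}$.

Let $\gamma=1-\beta>\gamma_0$. Multiply by $m^{-2\gamma k}$ and sum over $k$. Almost surely there is then $K_1<\infty$ such that
$$Z_n\le K_1m^n,\qquad V_{n,k}\le K_1m^{n+2\gamma k}\qquad\text{for all }n,k.\tag{4.6}$$

**Step 6. The deviation inequality.** Fix a tree $t$ satisfying (4.6) and $|\mathbb H_r^*|\asymp m^r$. We apply under $\mathbb P^t$ the generation-by-generation argument of [4, 5]. Let
$$\Sigma=\sum_{i\in\mathbb H_r^*}\big(f(X_i)-\langle\mu,f\rangle\big),\qquad\Sigma_n=\mathbb E^t[\Sigma\mid X_i,\ i\in\mathbb T_n^*].$$
Then $\Sigma_n$ consists of the terms of $\Sigma$ from generations before $n$, plus $\sum_{u\in\mathbb G_n^*}F_u(X_u)$ for functions with $|F_u|\le\widehat D^u_{r-n}$.

By Cauchy–Schwarz, (4.6) and $\gamma>1/2$, there is $K_2\ge1$, independent of the chain and of $f$, such that for $0\le k\le r$
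$$|\Sigma_{r-k}|\le K_2m^{r-\beta k},\qquad\sum_{j<k}V_{r-j,j}\le K_2m^{r+(2\gamma-1)k}.$$
Sibling groups are independent given the previous generations. Hoeffding's lemma therefore gives, for real $\lambda$,
$$\mathbb E^te^{\lambda(\Sigma-\Sigma_{r-k})}\le\exp\Big(\lambda^2\sum_{j<k}V_{r-j,j}\Big).$$
Chernoff's bound at level $K_2m^{r-\beta k}$ yields a constant $K_3\ge2$ such that
$$\mathbb P^t\Big(\big|\overline M_{\mathbb H_r^*}(f)-\langle\mu,f\rangle\big|>K_3m^{-\beta k}\Big)\le2\exp(-m^{r-k}/4).$$
This also holds for $k>r$, because the right side then exceeds $1$.

For $\delta<2$, take the least $k$ with $K_3m^{-\beta k}\le\delta$. Then $m^{-k}\ge m^{-1}(\delta/K_3)^{1/\beta}$, which gives $(\mathrm D_\beta)$. For $\delta\ge2$ the probability is zero. ∎

### 4.2. Proof of Theorem 2.2

**Step 1. The case $\alpha<\alpha^*$.** We show that thin functions lose mass wherever the tree repeats its heaviest pattern for $L$ generations. Let $C_0=\sup_n\|Z_n/m^n\|_2$. Fix $L$ such that
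$$m^{-L/2}\le1/4,\qquad\eta:=c(\alpha/\alpha^*)^L\le(4C_0)^{-2}.$$
Choose a pattern attaining the maximum in $\alpha^*$. Let $E$ be the event that all cells of $\mathbb T_{L-1}^*$ have this pattern, and put $\omega=\mathbb E[m^{-L}Z_L\mathbf 1_E]>0$. On $E$, each $u\in\mathbb G_L^*$ has $q(w(u))=(\alpha^*)^L/Z_L$. So every thin $\psi$ satisfies
$$\sum_{u\in\mathbb G_L^*}\psi(w(u))^2\le\sum_{u\in\mathbb G_L^*}\psi(w(u))\le\eta Z_L\qquad\text{on }E.\tag{4.7}$$

Fix $h\ge0$ and set
$$U_j=m^{-jL-h}\sup_{\psi\text{ thin}}\sum_{|v|=jL}\psi(v)N_{jL+h,0}(v),\qquad x_j=\mathbb EU_j,\qquad z_j=\|U_j\|_2.$$
Then $x_0=1$ and $z_0\le C_0$. Since $\psi(b\,\cdot)/\psi(b)$ is thin whenever $\psi(b)>0$,
$$U_{j+1}\le m^{-L}\sup_\psi\sum_{u\in\mathbb G_L^*}\psi(w(u))\,U_j^u.$$

Bounding $\psi$ by $1$ gives $z_{j+1}^2\le m^{-L}z_j^2+C_0^2x_j^2$ and $\mathbb E[U_{j+1}\mid\mathcal G_L]\le m^{-L}Z_Lx_j$. On $E$, (4.7) together with the Cauchy–Schwarz and Jensen inequalities gives $\mathbb E[U_{j+1}\mid\mathcal G_L]\le m^{-L}Z_L\sqrt\eta\,z_j$. Therefore
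$$x_{j+1}\le(1-\omega)x_j+\frac{\omega z_j}{4C_0},\qquad z_{j+1}\le\frac{z_j}4+C_0x_j.$$
By induction, $x_j\le\theta^j$ and $z_j\le2C_0\theta^j$, where $\theta=\max(3/4,1-\omega/2)<1$ does not depend on $h$.

Now consider the term $(s,j)$ of $\Theta_{n,L}$. Using $\sqrt N\le N$ and summing over the cells of generation $s$, its mean is at most $m^n\theta^j$. By Cauchy–Schwarz, its mean is also at most $2^{jL}m^{n/2}$. Use the second bound when $2^{jL}\le m^{n/4}$, and the first otherwise. Summing over $(s,j)$ gives $\mathbb E\Theta_{n,L}=O(m^{\gamma'n})$ for some $\gamma'<1$.

Finally, $\mathbb E\Theta_{n,L}^4\le(\mathbb E\Theta_{n,L})^{1/2}(\mathbb EZ_n^7)^{1/2}$. So Proposition 4.1 applies with $L_n=L$ and $\gamma_0$ close enough to $1$.

**Step 2. A chain whose state is a guess of the future tree.** For $c'\ge1$, let $\Psi$ be the set of functions $\psi$ from all finite words to $[0,1]$ such that $\psi(\emptyset)=1$, $\psi(va)\le\psi(v)$ for every word $v$ and letter $a$, and
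$$\sum_{|v'|=k}q(v')\psi(vv')\le c'\alpha^k\psi(v)\qquad\text{for all }v,k.\tag{4.8}$$
It is compact and metrizable in the product topology. Let $S=\Psi\cup\{o_+,o_-\}$.

Under $P^*_\pm$, the daughters receive their traits independently once the pattern is drawn. If the mother is in state $\psi$, a daughter with letter $a$ receives $\psi(a\,\cdot)/\psi(a)\in\Psi$ with probability $\psi(a)$, and $o_\pm$ otherwise. If the mother is in $\{o_+,o_-\}$, the daughter receives $o_\pm$. By induction,
$$P_v\mathbf 1_\Psi(\psi)=\psi(v).\tag{4.9}$$
Hence $Q^k(x,S\setminus\{o_\pm\})\le c'\alpha^k$ for all $x$ and $k$. So (H1) holds with $c=2c'$ and $\mu_\pm=\delta_{o_\pm}$.

**Step 3. The case $\alpha\ge\alpha^*$.** Take $c'=1$ and $f=\mathbf 1_{\{o_+\}}-\mathbf 1_{\{o_-\}}$. Let $\psi_t$ be the indicator of the words of $t$. The letters of the daughters of any cell have total weight at most $\alpha^*\le\alpha$, so $\psi_t\in\Psi$. Start from $\psi_t$. Given $t$, under either transition, each cell $i$ has trait $\psi_t(w(i)\,\cdot)$, at which $f$ vanishes. ∎

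**Remark 4.2.** The failure of the empirical mean does not rely on transient states. For a given $t$, keep only $o_+$ and the states $\psi_t(w(i)\,\cdot)$. Let a daughter of $o_+$ receive $\psi_t$ with probability $\alpha^*$. Then $Q$ is irreducible and $Q(x,\{o_+\})\ge1-\alpha^*$ for all $x$. So (H1) holds with $c=2$ and $\mu(o_+)\ge1-\alpha^*$. Yet, starting from $\psi_t$, no cell of $t$ visits $o_+$.

### 4.3. Proof of Theorem 2.3

For $\mathcal V\subset\mathcal A^\ell$, let $N(\mathcal V)$ be the number of cells whose word lies in $\mathcal V$.

In Steps 1–3 we assume $\kappa>0$ and put $\gamma=1-\kappa\ge1/2$ and $L=\lfloor n^{1/3}\rfloor$. We write $x\preceq y$ for $x\le e^{Cn^{2/3}}y$. In particular $c^{n/L}\preceq1$. By Proposition 4.1 and (2.2), part 1 follows from
$$\|\Theta_{n,L}\|_4\preceq m^{\gamma n}.\tag{4.10}$$

**Step 1. Estimates on words.** Let $\psi$ be thin and $\ell=jL\le n$. By (4.1), (F2) and $\kappa\le\kappa_2$, the sum of $\psi(v)q(v)$ over the words of length $\ell$ and type $\pi$ is at most
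$$\min\{c^j\alpha^\ell,e^{-\ell I(\pi)}\}\le c^je^{-\kappa\ell J(\pi)}.$$
For fixed $s$, put $\lambda(v)=m^{s+|v|}q(v)$. Summing over types gives
$$\sum_{|v|=\ell}\psi(v)\lambda(v)^\gamma\preceq m^{\gamma(s+\ell)}.\tag{4.11}$$

Let $\tau(v)=q(v)(m^\gamma/\alpha)^{|v|}$. Call $v$ *light* if $\tau(v)<1$, and *heavy* otherwise. The type of a light word satisfies $\log(m/\alpha)-J(\pi)<\kappa\log m$. Since $\kappa\le\kappa_1$, it must satisfy $I(\pi)\ge\kappa\log m$. So (F2) and (4.1) give, respectively,
$$\sum_{\substack{|v|=\ell\\v\text{ light}}}m^\ell q(v)\le(n+1)^4m^{\gamma\ell},\qquad\sum_{\substack{|v'|=\ell\\v'\text{ heavy}}}\psi(vv')\preceq m^{\gamma\ell}\psi(v).\tag{4.12}$$

Let $\mathcal L_\ell$ be the set of block words of length $\ell$ all of whose nonempty block suffixes are light. Every block word can be written $v'v''$ with $v'\in\mathcal L_{|v'|}$ and $v''$ heavy. Indeed, $\tau$ is multiplicative, so we may take for $v'$ the shortest block prefix that minimizes $\tau$.

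**Step 2. Counting cells.** Let $\mathcal V\subset\mathcal A^\ell$. Suppose that $\rho\ge1$ satisfies
$$\sum_{u':\,uu'\in\mathcal V}m^{|u'|}q(u')\le\rho\qquad\text{for every word }u.$$
We claim that
$$\|N(\mathcal V)\|_k\le k(\ell+1)\rho\qquad\text{for all integers }k\ge1.\tag{4.13}$$

First, $\mathbb EN(\mathcal V)\le\rho$. Next, conditioning on the presence of $j$ given words of length $\ell$ prescribes only the patterns of their strict ancestors. At most $j\ell$ unconditioned subtrees branch off these ancestral lines, and each contributes at most $\rho$ in mean. Thus
$$\mathbb EN(\mathcal V)^{j+1}\le(j+j\ell\rho)\,\mathbb EN(\mathcal V)^j,$$
which proves (4.13).

We apply this to two families of sets. In both, $v$ is a block word and the total length is at most $n$.

- $\mathcal V=\mathcal A^sv\mathcal A^h$, with $\rho=m^h\max\{1,\lambda(v)\}$.
- $\mathcal V=\mathcal A^sv\mathcal L_\ell$ where $\lambda(v)<1$, with $\rho=m^L(n+1)^4m^{\gamma\ell}$.

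To check these values, note that completing $u$ to the end of $v$ contributes a factor at most $\max\{1,\lambda(v)\}$, because $mq_a\le1$. The last part contributes at most $m^h$ in the first family, and is bounded by (4.12) in the second. If $u$ ends inside the last part in the second family, completing the current block contributes at most $m^L$, and what remains is empty or light.

The two families contain at most $e^{Cn}$ sets. Let $\Xi=1+\max N(\mathcal V)/\rho$, with the maximum over both families. Taking $k=n+6$ in (4.13) gives $\|\Xi\|_6\le Cn^2$.

**Step 3. Proof of (4.10).** Fix $s$, $\ell=jL$ and a thin $\psi$, and let $h=n-s-\ell$. We have
$$N_{n,s}(v)\le\Xi\,m^h\max\{1,\lambda(v)\}.$$
By (4.11) and $\gamma\ge1/2$, the words with $\lambda(v)\ge1$ contribute $\preceq\Xi^{1/2}m^{\gamma n}$ to $\sum_v\psi(v)\sqrt{N_{n,s}(v)}$.

Now take $v$ with $\lambda(v)<1$ and $N_{n,s}(v)\ge1$. Let $v_1$ be its shortest block prefix with $\lambda(v_1)<1$. Since $\lambda(\emptyset)\ge1$, we have $\lambda(v_1)\ge(\min_aq_a)^L$, and so $1\preceq\lambda(v_1)^\gamma$. By Step 1, write $v=v_1v_2v_3$ with $v_2\in\mathcal L_{|v_2|}$ and $v_3$ heavy.

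There are at most $(n+1)^2$ choices of the lengths $\ell_1,\ell_2,\ell_3$. Fix them and sum from right to left.

- By (4.12) and monotonicity, the sum of $\psi(v_1v_2v_3)$ over $v_3$ is $\preceq m^{\gamma\ell_3}\psi(v_1)$.
- Given $v_1$, the number of words $v_2$ that occur is at most $N(\mathcal A^sv_1\mathcal L_{\ell_2})\preceq\Xi\,m^{\gamma\ell_2}$.
- By (4.11), the sum of $\psi(v_1)$ over the possible $v_1$ is $\preceq m^{\gamma(s+\ell_1)}$.

Each of these words has $\sqrt{N_{n,s}(v)}\le\Xi^{1/2}m^{h/2}$. Hence $\Theta_{n,L}\preceq\Xi^{3/2}m^{\gamma n}$. This proves (4.10) and part 1.

We turn to part 2. If $\beta>1/2$, independent uniform signs violate (2.1). So we may assume that $\beta\le1/2$, and that $\beta>\kappa_1$ or $\beta>\kappa_2$.

**Step 4. The case $\beta>\kappa_1$: the initial state predicts a subtree.** Choose $\gamma\in(1-\beta,1-\kappa_1)$. By continuity, there is a rational $\pi$ with
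$$me^{-I(\pi)}>m^\gamma,\qquad\alpha e^{J(\pi)}>m^\gamma.$$
By (F2), for a suitable $L_0$, the set $\mathcal B$ of words of length $L_0$ and type $\pi$ satisfies $m^{L_0}q(\mathcal B)>m^{\gamma L_0}$.

The counts $N(\mathcal B^j)$ form a GW process with mean $m^{L_0}q(\mathcal B)$. By (F1), $N(\mathcal B^j)m^{-\gamma jL_0}\to\infty$ with positive probability. The integers $k_j=\lfloor(\alpha e^{J(\pi)})^{jL_0}\rfloor$ also satisfy $k_jm^{-\gamma jL_0}\to\infty$. By Fatou's lemma we can fix $j$ such that, with $L=jL_0$,
$$\mathbb E\min\{k_j,N(\mathcal B^j)\}>m^{\gamma L}.$$

Mark a cell $u$. For each marked cell, consider its descendants $L$ generations later whose last $L$ letters lie in $\mathcal B^j$. Mark the first $k_j$ of them, or all of them if there are fewer. The marked cells form a GW process with mean greater than $m^{\gamma L}$. The processes started from different cells of one generation are conditionally independent, and $Z_n\to\infty$ on survival. So, by (F1), almost every tree contains a cell $u$ whose marked process has at least $m^{\gamma Lk}$ members in its generation $k$, for all large $k$.

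Fix such a cell $u$, and let $n$ be its generation. Put $\psi(v)=\alpha^{\min(|v|,n)}$ if $v$ is a prefix of the word of a marked cell, and $\psi(v)=0$ otherwise.

We check (4.8). Its left side is nonincreasing in $k$. Each step up to generation $n$ multiplies it by at most $\alpha$. Each full block between two marked generations multiplies it by at most $k_je^{-LJ(\pi)}\le\alpha^L$. At most two blocks are incomplete. So (4.8) holds with the deterministic constant $c'=\alpha^{-2L}$.

Start the chain $P^*_+$ of Section 4.2 from $\psi$, and take $f=\mathbf 1_\Psi$, so that $\langle\mu_+,f\rangle=0$. By (4.9) and (F1), along $r=n+kL$ with $k$ large,
$$\mathbb E^t\,\overline M_{\mathbb H_r^*}(f)\ge K\,m^{-(1-\gamma)r}$$
for some $K>0$. Since $1-\gamma<\beta$, this contradicts (2.1).

**Step 5. The case $\beta>\kappa_2$: the tree misses a set of states.** Choose $\beta'\in(\kappa_2,\beta)$, a rational $\pi$ and a number $\alpha'$ such that
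$$I(\pi)<\beta'J(\pi),\qquad e^{-\beta'J(\pi)}<\alpha'<\alpha.$$
Write $\sigma=e^{-LJ(\pi)}$. For a suitable large $L$, the words of length $L$ and type $\pi$ have total weight at least $\sigma^{\beta'}$, and $2\sigma^{\beta'}\le(\alpha')^L$. Each has weight $\sigma\le\sigma^{\beta'}$. So some set $\mathcal B$ of these words satisfies
$$\sigma^{\beta'}\le q(\mathcal B)\le(\alpha')^L.$$

Let $S$ consist of a point $o$ and all prefixes of concatenations of words of $\mathcal B$. If the mother is in state $v$, a daughter with letter $a$ receives $va$ when $va\in S$, and $o$ otherwise. If the mother is in state $o$, each daughter independently receives the empty word with probability $\eta$, and $o$ otherwise.

To be away from $o$ after $k$ steps, the $Q$-chain must either avoid $o$ throughout or leave it at some step. Hence
$$Q^k(x,S\setminus\{o\})\le(\alpha')^{k-2L}+k\eta.$$
Fix $k$ large and then $\eta>0$ small, so that the right side is at most $\alpha^k$. Doeblin's contraction bound gives (H1) with $c=2\alpha^{-k}$. Moreover $\mu(o)>0$, and stationarity gives $\mu(v)=\eta\,\mu(o)\,q(v)$ for every word $v\in S$.

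Start from $o$. A cell can then be in state $v$ only if $v$ is a suffix of its word. Let $j=j_r$ be the least integer with $r^3m^r\sigma^j\le1$. A given $v\in\mathcal B^j$ is a suffix of the word of some cell of $\mathbb T_r^*$ with probability at most $(r+1)m^r\sigma^j\le2r^{-2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $r$, at least half of the words of $\mathcal B^j$ are not such suffixes.

Let $f_r$ be the indicator of these missing words. Then $\overline M_{\mathbb H_r^*}(f_r)=0$ under $\mathbb P^t$, whereas
$$\langle\mu,f_r\rangle\ge\tfrac12\eta\,\mu(o)\,q(\mathcal B)^j\ge K(r^3m^r)^{-\beta'}$$
for some $K>0$. Since $\beta'<\beta$, this contradicts (2.1). ∎

### 4.4. Proof of Proposition 3.1

Let $y=\log(1/\alpha)$, and let $H=J-I\le\log4$ be the entropy. We have $m\to2$ and $q_0=q_1\to1/2$, while the weights of the primed letters tend to $0$. If $I(\pi)$ stays bounded, the mass that $\pi$ gives to primed letters therefore tends to $0$, and $H(\pi)\le\log2+o(1)$.

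Comparison with $\pi=q$ shows that minimizers for $\kappa_1$ have bounded $I$. For them,
$$\max\{I,\log(m/\alpha)-J\}\ge\tfrac12(\log m+y-H)\ge y/2-o(1).$$
Conversely, give mass $y/(2\log(1/q_a))$ to a primed letter $a\in\mathcal A$, and split the rest equally between $0$ and $1$. Then $I\to y/2$ and $J\to\log2+y/2$. Hence $\kappa_1\to y/\log4$.

The ratio defining $\kappa_2$ is at least both $I/(I+H)$ and $y/(y+H)$. Treating separately the subsequences on which $I$ is bounded and those on which $I\to\infty$, we get
$$\liminf\kappa_2\ge\frac y{y+\log2}\ge\min\Big\{\frac12,\frac y{\log4}\Big\}.$$
This gives the limit of $\kappa$. If $\alpha<1/2$, both $\kappa_1$ and $\kappa_2$ eventually exceed $1/2$. If $\alpha>1/2$, then $\kappa_1<1/2$ eventually. So $\alpha_\circ\to1/2$. ∎
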